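# Attaining Averaged Sampling Numbers for Sobolev Model Classes Without Knowing the Measure

Claude

*Autonomous unpublished manuscript*

***Abstract*—Averaged sampling numbers measure the best recovery error from noiseless samples at i.i.d. sites. Their definition lets the algorithm depend on the distribution of the sites, whereas interpolation never uses it. We determine what this knowledge is worth for the unit ball of $\mathrm W^{s,p}(\Omega)$, $\Omega\subset\mathbb R^d$, with integer $s>d/p$ and $1<p\le\infty$. If $d=1$ or $s\le 1+d/p$, every interpolant from the ball has the optimal polynomial rate under every measure. In all other cases, no algorithm chosen independently of the measure has this property. The unavoidable loss in the exponent is then exactly $1/2$ for $p=\infty$, and it is unbounded for $p<\infty$.**

***Index Terms*—Minimum-norm interpolation, optimal recovery, sampling numbers, semi-supervised learning, Sobolev spaces.**

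## I. Introduction

For fixed data sites, any interpolant from a model class has worst-case error within a factor of two of the optimum [9, Section 2]. This is the usual reason for interpolating noiseless data. Parhi and Adcock [13] study sites drawn i.i.d. from a probability measure $\mu$, and bound the averaged sampling numbers by analyzing an arbitrary interpolant. For Sobolev balls they obtain the bound $n^{-s/(2s+d)}$ for every $\mu$, realized by minimum-norm interpolation.

The factor-two principle does not apply to averaged sampling numbers, because the unknown function is fixed before the sites are drawn. Moreover, the algorithms competing in the definition may be tailored to $\mu$. This suggests a question that we have not found in the literature:

*Does interpolation, or any other single algorithm, attain the rate of the averaged sampling numbers of a Sobolev ball for all measures at once?*

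We show that the answer depends on the dimension and on whether the functions are continuously differentiable, and we compute the loss when it is negative.

### A. Main Contributions

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain and let $\mathcal F$ be the unit ball of $\mathrm W^{s,p}(\Omega)$, where

$$s\in\mathbb N,\qquad 1<p\le\infty,\qquad \gamma:=s-d/p>0. \tag{1}$$

We observe $(x_i,f_0(x_i))_{i=1}^n$, with $f_0\in\mathcal F$ and sites $x_i$ drawn i.i.d. from a Borel probability measure $\mu$ on $\Omega$. For an estimator $\widehat f_n$, put

$$e_n(\widehat f;\mu):=\sup_{f_0\in\mathcal F}\mathbf E\|f_0-\widehat f_n\|_{\mathrm L^2_\mu},\qquad s_n^{\rm ave}(\mu):=\inf_{\widehat f_n}e_n(\widehat f;\mu). \tag{2}$$

With $\operatorname{rate}(u_n):=\sup\{a:u_n=O(n^{-a})\}$, define

$$\alpha(\widehat f;\mu):=\operatorname{rate}(e_n(\widehat f;\mu)),\qquad \alpha(\mu):=\operatorname{rate}(s_n^{\rm ave}(\mu)).$$

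A *blind method* is a sequence $\widehat f=(\widehat f_n)$ chosen before $\mu$. It may depend on $\mathcal F$ and is otherwise unrestricted. It is *interpolating* if $\widehat f_n$ always lies in $\mathcal F$ and fits the data.

**Theorem 1.** *Assume* (1).

1. *If $d=1$ or $\gamma\le1$, then every interpolating method satisfies $\alpha(\widehat f;\mu)=\alpha(\mu)$ for every $\mu$.*

2. *If $d\ge2$, $\gamma>1$ and $p=\infty$, then every interpolating method satisfies $\alpha(\widehat f;\mu)\ge\alpha(\mu)-\frac12$ for every $\mu$. Conversely, for every blind method and every $a\ge2$ there is a $\mu$ with*
$$\alpha(\mu)\ge a,\qquad \alpha(\widehat f;\mu)\le a-\tfrac12. \tag{3}$$

3. *If $d\ge2$, $\gamma>1$ and $p<\infty$, then there is $\beta>0$ such that, for every blind method and every $a\ge2+2/\beta$, there is a $\mu$ with*
$$\alpha(\mu)\ge a,\qquad \alpha(\widehat f;\mu)\le\frac a{1+\beta}+\frac52. \tag{4}$$

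Thus the smallest loss of rate that a blind method can guarantee for all measures is $0$, $1/2$ and $\infty$ in the three cases. Since exactly one integer lies in $(d/p,1+d/p]$, we obtain the following.

**Corollary 2.** *Minimum-$\mathrm W^{s,p}$-norm interpolation has the optimal rate under every probability measure if and only if $d=1$ or $s=\lfloor d/p\rfloor+1$. When it does not, neither does any other blind method.*

*Remark 3.* For $\gamma\le1$ we also obtain a formula for $\alpha(\mu)$, valid for every $\mu$. See (14).

*Remark 4.* Unlabeled sites cannot replace knowledge of $\mu$. The loss $1/2$ persists with any prescribed finite number $U(n)$ of them, and the unbounded loss persists with polynomially many. See Section IV.

### B. Relation to Existing Work

For the uniform measure, Krieg, Novak and Sonnleitner [7] determined the averaged sampling numbers of Sobolev balls. Krieg and Sonnleitner [8] described the quality of a point set by a Lebesgue norm of its distance function. Their results show that interpolation is rate optimal for uniform sites, and (14) is a counterpart of their description for arbitrary measures. The bound in [13] covers all measures, but does not compare interpolation with the optimum for a given one. See [9] for a recent survey.

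The value of knowing the distribution is a theme of semi-supervised learning. Separations are known for specially constructed classification problems [3], [4], [5], and for models that tie the regularity of the target to the distribution [14]. For limitations in noisy regression, see [10]. Here the class is a classical smoothness class, with no assumed relation to $\mu$. The idea of hiding information about the labels in a randomly chosen distribution appears in [3], [4].

Our lower bounds average over priors, following Bakhvalov (see [12]). Lemma 8 uses the standard union bound for hypotheses consistent with a sample [2]. The main new constructions are the prior of Lemma 9 and the measures of Lemma 10.

## II. Preliminaries

Constants $c,C>0$ may depend on $\Omega,s,p$ and on fixed auxiliary exponents, and may change between occurrences. Cubes and boxes are axis-parallel. Estimators are jointly measurable in the data and the evaluation point. We extend the elements of $\mathcal F$ to $\mathbb R^d$ with norm at most $C$ and support in a fixed open cube $Q_0\supset\overline\Omega$ [15, Chapter VI].

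Write $X=\{x_1,\dots,x_n\}$ and

$$r_n:=\mathbf E\sup\{\|g\|_{\mathrm L^2_\mu}:g\in\mathcal F,\ g|_X=0\}.$$

The class $\mathcal F$ is compact in $\mathrm C(\overline\Omega)$, so measurable interpolating methods exist. As $\mathcal F$ is convex and symmetric, each of them satisfies

$$s_n^{\rm ave}(\mu)\le e_n(\widehat f;\mu)\le2r_n. \tag{5}$$

Both outer sequences are nonincreasing. If $f\in\mathcal F$ is random and independent of $X$, Jensen's inequality gives, for every estimator,

$$e_n(\widehat f;\mu)\ge\mathbf E_X\big\|\mathbf E_f|\widehat f_n-f|\big\|_{\mathrm L^2_\mu}\ge\big\|\mathbf E|\widehat f_n-f|\big\|_{\mathrm L^2_\mu}. \tag{6}$$

We use four classical results.

**Proposition 5.**

(a) ($\varepsilon$-nets [2].) *For fixed $K$ and $n\ge2$, with probability at least $1-n^{-K}$, every box disjoint from $X$ has measure at most $C(\log n)/n$.*

(b) (Wavelets [11].) *Every $g\in\mathcal F$ has a uniformly convergent expansion*
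$$g=\sum_{j\ge0}2^{-j\gamma}\sum_kc_{jk}\psi_{jk},\qquad \|(c_{jk})_k\|_{\ell^p}\le C.$$
*Level $j$ consists of $O(2^{jd})$ fixed functions. They are bounded by $C$, are $C2^j$-Lipschitz, and have supports of bounded overlap.*

(c) (Whitney [15, Chapter VI].) *Let $O\subset Q_0$ be open. There is a linear operator $E$ on $\mathrm W^{s,\infty}(\mathbb R^d)$, of norm at most $C$, such that $Eg$ depends only on the derivatives of $g$ of order less than $s$ on $O^c$, and reproduces them there. There is also a smooth nonnegative partition of unity $(\theta_R)$ on $O$, supported in open cubes $R\subset O$ of bounded overlap. Their sides satisfy $\ell_R\asymp\operatorname{dist}(R,O^c)$, and $|\nabla^i\theta_R|\le C\ell_R^{-i}$ for $i\le s$. No constant depends on $O$.*

(d) (Bessaga–Pełczyński [1], Gurariĭ–James [6].) *In a superreflexive space, a weakly null sequence with norms tending to one has a subsequence $(\Lambda_j)$ such that, for some $b>1$ and all finitely supported $(a_j)$,*
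$$c\max_j|a_j|\le\Big\|\sum_ja_j\Lambda_j\Big\|\le C\|(a_j)\|_{\ell^b}. \tag{7}$$

Part (d) applies to the dual of $\mathrm W^{s,p}$ for $1<p<\infty$.

## III. Main Results

Lemmas 6–9 compare interpolation with the averaged sampling numbers. Lemma 10 supplies the obstruction for blind methods.

**Lemma 6.** *Let $\phi_j$ be finitely many functions such that $\sum_j\pm\phi_j\in B\mathcal F$ for all signs and $\mu(\phi_j\ne0)\le1/(2m)$ for each $j$. Then*
$$\big\|\max_j|\phi_j|\big\|_{\mathrm L^2_\mu}\le2B\,s_m^{\rm ave}(\mu).$$

*Proof.* Take $f=B^{-1}\sum_j\pm\phi_j$ with independent fair signs. Fix $j$. With probability at least $1/2$, $\phi_j$ vanishes at all $m$ sites, and then the data do not depend on the $j$th sign. Hence $\mathbf E|\widehat f_m(x)-f(x)|\ge|\phi_j(x)|/(2B)$ for all $x$ and $j$. Apply (6). □

**Lemma 7.** *If $d=1$, then $\operatorname{rate}(r_n)\ge\alpha(\mu)$.*

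*Proof.* Fix $X$ as in Proposition 5(a), and $g\in\mathcal F$ vanishing on $X$. Let $h(x)$ be the minimum of $1$ and the distance from $x$ to the $(s+1)$st nearest distinct site. Put $h=1$ if there are too few sites.

The function $h$ is positive and $1$-Lipschitz. So there is a smooth nonnegative partition of unity $(\theta_j)$ of bounded overlap, with $|\theta_j^{(i)}|\le Ch^{-i}$ for $i\le s$, supported in intervals $|x-t_j|<h(t_j)/2$. Finitely many of these meet $\Omega$. Each contains at most $s$ distinct sites, so $\mu(\theta_jg\ne0)\le C(\log n)/n$.

If $h(x)<1$, Rolle's theorem gives a zero of each of $g,\dots,g^{(s-1)}$ within distance $h(x)$ of $x$. Repeated integration yields
$$|g^{(i)}(x)|\le(2h(x))^{s-i}\mathcal Mg^{(s)}(x),\qquad i<s,$$
where $\mathcal M$ is the Hardy–Littlewood maximal operator. By the Leibniz rule, all derivatives of $\sum_j\pm\theta_jg$ up to order $s$ are therefore bounded by $C(\mathcal Mg^{(s)}+\sum_{i\le s}|g^{(i)}|)$. Since $p>1$, these sums lie in $C\mathcal F$.

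As $\max_j\theta_j\ge c$, Lemma 6 gives, for large $n$,
$$r_n\le Cs^{\rm ave}_{\lfloor cn/\log n\rfloor}(\mu)+Cn^{-K}.$$
Here $K$ is arbitrary. □

For the next lemma, put $\delta(x):=\operatorname{dist}(x,X)$ and

$$q:=\max\{p,2\},\qquad \frac1\kappa:=\frac12-\frac1q,\qquad D_n:=\mathbf E\|\delta^\gamma\|_{\mathrm L^\kappa_\mu}.$$

**Lemma 8.** *We always have $\operatorname{rate}(D_n)\ge\alpha(\mu)-1/q$. If $\gamma\le1$, then also $\operatorname{rate}(r_n)\ge\operatorname{rate}(D_n)+1/q$.*

*Proof. First claim.* Since $D_n$ is bounded, it suffices to consider $a>1/q$ with $s_m^{\rm ave}(\mu)=O(m^{-a})$. Constants in this part may depend on $\mu$. Let $n$ be large and fix $X$ as in Proposition 5(a), with $K=a$.

For a dyadic $r$, cover $\{x\in\Omega:r<\delta(x)\le2r\}$ by the closed grid cubes $Q$ of diameter $r/2$ that meet it. Discard those of measure zero. Each $2Q$ misses $X$, so $\mu(2Q)\le C(\log n)/n$.

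Put $Q^i=(1+\frac1{i+1})Q$ for $i\ge0$. As $\mu(Q)>0$, there is a first $i$ with $\mu(Q^{i+1})\ge\mu(Q^i)/2$. Set $u_Q=\mu(Q^i)$, so that $\mu(Q)\le u_Q\le2^{-i}\mu(2Q)$. Choose a smooth bump $\phi_Q$ equal to $1$ on $Q^{i+1}$ and supported in $Q^i$, with
$$\|\phi_Q\|_{\mathrm W^{s,p}}\le C(i+2)^{2s}r^{-\gamma}\le Cr^{-\gamma}\log^{2s}(1/u_Q).$$

Suppose that $k\ge1$ of the cubes have $u_Q\in(u/2,u]$, where $u$ is dyadic. Apply Lemma 6 with $m=\lfloor1/(2u)\rfloor$, using all $k$ bumps if $p\ge2$ and one bump if $p<2$. Bounded overlap gives
$$r^\gamma k^{1/2-1/q}u^{1/2}\le Cu^a\log^{2s}(1/u).$$
These cubes have total measure at most $ku$. Their contribution to $\|\delta^\gamma\|_{\mathrm L^\kappa_\mu}$ is thus at most
$$Cr^\gamma(ku)^{1/\kappa}\le Cu^{a-1/q}\log^{2s}(1/u).$$
Sum over dyadic $u\le C(\log n)/n$ and over the $O(\log n)$ relevant scales $r\ge n^{-a/\gamma}$. The smaller scales and the exceptional event contribute $O(n^{-a})$. Hence $D_n\le Cn^{1/q-a}\log^Cn$.

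*Second claim.* If $p=\infty$, then $s=1$, and the claim follows from $|g|\le C\delta$ for $g\in\mathcal F$ vanishing on $X$.

Let $p<\infty$ and fix $K$. Let $X'$ be a second sample of size $n$, and let $g\in\mathcal F$ vanish on $X\cup X'$. For dyadic $\lambda\in[1/n,1]$, form $g_\lambda$ from the expansion in Proposition 5(b) by keeping the levels $j\le\lceil(K/\gamma)\log_2n\rceil$ and rounding each $c_{jk}$ towards zero to a multiple of $\lambda$. At most $C\lambda^{-p}\log n$ coefficients survive. So $g_\lambda$ belongs to a fixed family of at most $\exp(C\lambda^{-p}\log^2n)$ functions.

Let $x^*$ be the first nearest point of $X$ to $x$. Since $g(x^*)=0$, and $2^{-j\gamma}\min\{1,2^j\delta\}\le\delta^\gamma$ for $\gamma\le1$,

$$|g(x)-(g_\lambda(x)-g_\lambda(x^*))|\le C\lambda\delta(x)^\gamma\log n+Cn^{-K}=:E_\lambda(x). \tag{8}$$

The set $\{x:|g_\lambda(x)-g_\lambda(x^*)|>E_\lambda(x)\}$ therefore misses $X'$ and contains $\{|g|>2E_\lambda\}$. Condition on $X$. A fixed set of measure $u$ misses $X'$ with probability at most $\mathrm e^{-nu}$. A union bound shows that, with probability at least $1-n^{-K}$,
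$$\mu(|g|>2E_\lambda)\le C\lambda^{-p}(\log^2n)/n$$
for all such $g$ and $\lambda$ simultaneously.

The computation in (8) also gives $|g|\le C\delta^\gamma\log n+Cn^{-K}$. For a sufficiently large constant $C_1$, define
$$G:=\frac{(|g|-C_1n^{-K})_+}{C_1\delta^\gamma\log n},$$
with $G=0$ on $X$. Then $G\le1$ and $\mu(G>\lambda)\le C\lambda^{-q}(\log^2n)/n$. Summing over dyadic levels gives $\int G^q\,\mathrm d\mu\le C(\log^3n)/n$. Hölder's inequality now yields
$$r_{2n}\le Cn^{-1/q}D_n\log^3n+Cn^{-K}.\qquad\square$$

**Lemma 9.** *If $p=\infty$, then for all integers $k\ge2$ and $J,n\ge1$, and every $\mu$,*

$$r_n\le C_J\big(k^{3d/2}\sqrt n\,s_n^{\rm ave}(\mu)+nk^{-J/2}\big). \tag{9}$$

*In particular, $\operatorname{rate}(r_n)\ge\alpha(\mu)-1/2$.*

*Proof.* We build a dictionary adapted to $\mu$ and put a product prior on its coefficients. Unmarked norms are those of $\mathrm W^{s,\infty}(\mathbb R^d)$. For an open cube $Q\subset Q_0$, let $W(Q)$ be the subspace of functions vanishing outside $Q$.

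*Step 1: splitting a cube.* Take the $k-1$ quantiles of orders $1/k,\dots,(k-1)/k$ of each coordinate marginal of $\mu|_Q$. Let $Z$ be their Cartesian product, with $Z=\varnothing$ if $\mu(Q)=0$. A cube in $Q\setminus Z$ has a side that avoids all quantiles of the corresponding coordinate. Its measure is therefore at most $\mu(Q)/k$.

Apply Proposition 5(c) to $O=Q\setminus Z$, and call the resulting cubes $R$ the children of $Q$. The space $E(W(Q))\subset W(Q)$ has dimension at most $Ck^d$. Choose an Auerbach basis of it, that is, a basis of unit vectors whose coordinate functionals have norm one. For $g\in W(Q)$ we have, pointwise,
$$g=Eg+\sum_Rg_R,\qquad g_R:=\theta_R(g-Eg)\in W(R).$$
Taylor's theorem gives $|\nabla^i(g-Eg)|\le C\ell_R^{s-i}\|g\|$ on $R$ for $i\le s$. With $\psi_R:=\ell_R^s\theta_R$, it follows that

$$\|g_R\|\le C\|g\|,\qquad |g_R|\le C\|g\|\psi_R,\qquad \|\psi_R\|\le C. \tag{10}$$

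*Step 2: the dictionary.* Start from $Q_0$ and split for $J$ generations. Call the last generation the leaves. Let $\Psi$ be the countable family consisting of the Auerbach bases of the earlier generations and the functions $\psi_R$ of the leaves.

Each point lies in at most $C_J$ cubes of the tree. So, for a suitable $B\le C_Jk^d$,
$$f_\xi:=B^{-1}\sum_{\psi\in\Psi}\xi_\psi\psi\in\mathcal F\qquad\text{for all }\xi\in[-1,1]^\Psi.$$
Indeed, the partial sums lie in the compact set $\mathcal F$ and converge pointwise.

Draw a further point $x_0\sim\mu$. Call $(x_0,\dots,x_n)$ *good* if no leaf contains two of its entries. Leaves have measure at most $k^{-J}$, so the probability of failure is at most

$$(n+1)^2\sum_{R\text{ leaf}}\mu(R)^2\le C_Jn^2k^{-J}. \tag{11}$$

Fix a good tuple, and let $g$ attain
$$\Gamma_X(x_0):=\max\{g(x_0):g\in\mathcal F,\ g|_X=0\}.$$
Expand $g$ along the tree, and discard the terms whose cubes contain none of $x_0,\dots,x_n$. Each remaining leaf contains just one of these points. By (10), its term can be replaced by a bounded multiple of $\psi_R$ with the same value there.

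We obtain a combination of at most $C_Jnk^d$ elements of $\Psi$, with coefficients bounded by $C_J$, that agrees with $g$ at all $n+1$ points. Rescaling gives a finitely supported vector $v$ with $\|v\|_{\ell^2}\le1/4$ such that

$$f_v|_X=0,\qquad f_v(x_0)\ge\frac{\Gamma_X(x_0)}{C_Jk^{3d/2}\sqrt n}. \tag{12}$$

*Step 3: the prior.* Let the $\xi_\psi$ be independent with density $\cos^2(\pi t/2)$ on $[-1,1]$. The square root of this density has a derivative of $\mathrm L^2(\mathbb R)$-norm $\pi/2$. By subadditivity of the squared Hellinger distance, the laws of $\xi$ and $\xi-v$ are at total variation distance at most $\frac\pi2\|v\|_{\ell^2}<\frac12$.

Translation by $v$ leaves the data unchanged. Hence the set of $\xi$ with $|\widehat f_n(x_0)-f_\xi(x_0)|<f_v(x_0)/2$ is disjoint from its translate by $v$, and has probability at most $3/4$. For every good tuple and every estimator, then,
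$$\mathbf E_\xi|\widehat f_n(x_0)-f_\xi(x_0)|\ge f_v(x_0)/8.$$

Now use $r_n\le\mathbf E\|\Gamma_X\|_{\mathrm L^2_\mu}$. On good tuples apply (12) and (6). On the others apply $\Gamma_X\le C$, Jensen's inequality and (11). This proves (9). For the last assertion, take $k=\lceil n^\epsilon\rceil$ with $\epsilon$ small, and then $J$ large. □

We turn to the obstruction. Sites approaching a point tangentially give readings of the transversal derivative there, each corrupted by a Taylor remainder. Knowledge of the measure tells us how to remove this corruption, while the sample alone does not.

Assume $d\ge2$ and $\gamma>1$. Let $W$ be the space $\mathrm W^{s,p}$ on the unit ball of $\mathbb R^d$, with coordinates $z_1,\dots,z_d$. Put $t=\lceil\gamma\rceil$, so $2\le t\le s$. Fix $\beta\in(0,1]$ such that $W$ embeds in $\mathrm C^{t-1,\beta}$, taking $\beta=1$ if $p=\infty$. Set
$$(m,V(k)):=\begin{cases}(0,\ (k+1)^{-1/2}),&p=\infty,\\ (2,\ 2^{-k}),&p<\infty.\end{cases}$$

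**Lemma 10.** *For every $N\in\mathbb N$ and $\epsilon>0$ there is $M$ such that the following holds for every $\eta\in(0,1)$. There are a set $A\ni0$ of at most $s$ points and a random pair $(\nu,g)$ taking finitely many values. Here $g\in W$, and $\nu$ is a finitely supported probability measure whose atoms have mass at least $1/(2M)$. Both $A$ and $\operatorname{supp}\nu$ lie in $B(0,\eta)$, and:*

(a) *$g|_A=0$, $\partial_2g(0)=1$ and $\|g\|_W\le CN^m$.*

(b) *Draw $(\nu,g)$ and then $N$ sites from $\nu$. The laws of the samples labeled by $g$ and by $-g$ are at total variation distance at most $1/4$.*

(c) *For each realization of $\nu$, there is an estimator of $\partial_2f(0)$, using $f|_A$ and $k\ge0$ labeled sites from $\nu$, with expected error at most $(\epsilon+CV(k))\|f\|_W$ for all $f\in W$.*

*Proof.* We take $A=\{0,he_1,\dots,(t-1)he_1\}$, with $h>0$ chosen last. Let $T_hf$ be the polynomial of degree less than $t$ interpolating $\tau\mapsto f(\tau e_1)$ at these points. Let $T_0f$ be the corresponding Taylor polynomial at $0$. The embedding in $\mathrm C^{t-1,\beta}$ implies $T_h\to T_0$ in operator norm as $h\to0$.

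*Case $p=\infty$.* Let $M=4N^2$. Take $M$ consecutive large indices $j$, put $\tau_j=4^{-j}$ and $\rho_j=\tau_j^s$, and draw independent fair signs $\omega_j$. Let $\nu$ be uniform on the $2M$ points
$$u_j=\tau_je_1,\qquad v_j=\tau_je_1+\omega_j\rho_je_2.$$
Fix a smooth $\theta$ equal to $1$ on $B(0,1/4)$ and supported in $B(0,1/2)$. Define
$$g(z)=z_2-\sum_j\omega_j\rho_j\,\theta\big((z-u_j)/\tau_j\big).$$
The bumps have disjoint supports and bounded norms. For small $h$ they vanish near $A$. This proves (a).

We have $g(u_j)=-\omega_j\rho_j$ and $g(v_j)=0$. With probability at least $1-\binom N2/M\ge7/8$, no index $j$ occurs twice in the sample. Given distinct indices, the observations are independent, and each is either $u_j$ with a symmetric random label or $v_j$ with label zero. This law is invariant under negating the labels, which proves (b).

For (c), assign the value $2\omega_j(f(v_j)-T_hf(\tau_j))/\rho_j$ to an observation at $v_j$, and the value $-2\omega_j(f(u_j)-T_hf(\tau_j))/\rho_j$ to one at $u_j$. These values are bounded by $C\|f\|_W$, because
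$$|f(u_j)-T_hf(\tau_j)|\le C\tau_j^s\|f\|_W,\qquad |f(v_j)-f(u_j)|\le C\rho_j\|f\|_W.$$
Their mean under $\nu$ is
$$\frac1M\sum_j\frac{f(v_j)-f(u_j)}{\omega_j\rho_j}.$$
This is within $\epsilon\|f\|_W$ of $\partial_2f(0)$ if the indices are large enough. Use the sample mean, or $0$ if $k=0$.

*Case $p<\infty$.* Put $R_\tau f=f(\tau e_1)-T_0f(\tau)$ and $\rho(\tau)=\|R_\tau\|_{W^*}$. Then $\rho(\tau)\to0$ as $\tau\to0$.

The function $z_1^t\log\log(4/|z|)$ belongs to $W$. This is immediate if $t>\gamma$. If $t=\gamma$, its derivatives of order $s$ are $O(|z|^{-d/p}/\log(4/|z|))$, and so lie in $\mathrm L^p$ because $p>1$. Testing $R_\tau$ on this function gives $\rho(\tau)/\tau^t\to\infty$. On the other hand, $R_\tau f=O(\tau^t)$ for smooth $f$. By density and reflexivity, $R_\tau/\rho(\tau)$ tends weakly to zero in $W^*$.

Put $v(\tau)=\tau e_1+\rho(\tau)e_2$ and
$$\Lambda_\tau^hf:=\frac{f(v(\tau))-T_hf(\tau)}{\rho(\tau)}-\partial_2f(0).$$
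Since $W$ embeds in $\mathrm C^{1,\beta}$, we have $\|\Lambda_\tau^0-R_\tau/\rho(\tau)\|_{W^*}\to0$. Proposition 5(d) gives $\tau_j\downarrow0$ such that the functionals $\Lambda^0_{\tau_j}$ satisfy (7).

Choose $M\ge8N^2$ so large that $CM^{1/b-1}\le\epsilon$. Keep $M$ indices with $v_j:=v(\tau_j)\in B(0,\eta)$. For small $h$, the finitely many functionals $\Lambda_j:=\Lambda^h_{\tau_j}$ still satisfy (7), with constants changed by a factor of two.

Let $S$ be a uniformly random set of $4N^2$ of these indices. Let $\nu$ spread mass $1/2$ evenly over $\{v_j:j\in S\}$ and mass $1/2$ evenly over the other $v_j$.

By the lower bound in (7), the Hahn–Banach theorem and reflexivity, there is $\phi\in W$ with $\Lambda_j\phi=\mathbf 1_S(j)$ and $\|\phi\|_W\le C|S|$. Subtract the polynomial $T_h\phi(z_1)+\partial_2\phi(0)z_2$, which every $\Lambda_j$ annihilates. We may thus assume $\phi|_A=0$ and $\partial_2\phi(0)=0$. Then $g=z_2-2\phi$ satisfies (a), and
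$$g(v_j)=\rho(\tau_j)\,(1-2\cdot\mathbf 1_S(j)).$$

A site is drawn by tossing a fair coin to choose $S$ or its complement, and then choosing an index in that set. Couple this with choosing the indices without replacement. The coupling fails with probability at most $\binom N2/|S|\le1/8$. Without replacement, and after averaging over $S$, the indices form a uniform tuple of distinct elements, independent of the coins. The coins determine the signs of the labels, so this law is invariant under negating the labels. This proves (b).

For (c), take the first sampled $v_j$ with $j\notin S$ and output $(f(v_j)-T_hf(\tau_j))/\rho(\tau_j)$. The error is $|\Lambda_jf|$. By the upper bound in (7), applied with signs, its average over $j\notin S$ is at most $CM^{1/b-1}\|f\|_W$. With probability $2^{-k}$ there is no such site, and we output $0$. □

### A. Proof of Theorem 1

*Proof.* Part 1 follows from (5) and Lemmas 7 and 8. The first assertion of part 2 follows from (5) and Lemma 9. It remains to prove (3) and (4).

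*Step 1: the measure.* Assume $0\in\Omega$, and put
$$L_i=2^{-ai},\qquad N_i=2^{i^2},\qquad H_i=\begin{cases}4^{-i}N_i^{1-a},&p=\infty,\\ 2^{-i}N_i^{-a/(1+\beta)},&p<\infty.\end{cases}$$
Let $o_i=2L_ie_1$ and $w_i=o_i+H_ie_2$. The balls $B_i=B(o_i,L_i)$ are disjoint, since $a\ge2$. We use only $i\ge i_0$, with $i_0\ge4$ so large that $B_i\subset\Omega$ and $H_i<L_i/2$.

Apply Lemma 10 independently for each $i$, with
$$N=N_i,\qquad \epsilon=H_i^\beta,\qquad \eta=\eta_i:=2^{-i}L_iM_i^{-a}.$$
This is permitted because $M=M_i$ is fixed before $\eta$. Translate the resulting objects by $o_i$ and call them $A_i,\nu_i,g_i$. Define
$$\mu=\pi_0\delta_0+\sum_{i\ge i_0}\Big(2^{-i}\operatorname{Unif}(A_i)+2^{-i}\nu_i+\frac{\delta_{w_i}}{4N_i}\Big),$$
where $\delta_z$ is a Dirac mass and $\pi_0\ge1/2$ makes the total mass one.

*Step 2: every realization satisfies $\alpha(\mu)\ge a$.* Split $3n$ samples into three equal groups. If the first group misses $0$, output zero. Otherwise output $f_0(0)$ at $0$, and on each $B_i$ for which the first group misses a point of $A_i$.

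On the remaining balls $B_i$, proceed as follows.

- On $A_i$ and at the sites of the second group, output the observed values.
- At the other atoms of $\nu_i$, output $f_0(o_i)$.
- At $w_i$, unless it is in the second group, output $f_0(o_i)+H_i\widehat d_i$. Here $\widehat d_i$ estimates $\partial_2f_0(o_i)$ by Lemma 10(c), using the $k_i\sim\operatorname{Bin}(n,2^{-i})$ sites of the third group that come from $\nu_i$.

The elements of $\mathcal F$ are bounded in $\mathrm C^{1,\beta}$, and the groups are independent. The expected error is therefore at most $C2^{-n}$ plus $C$ times

$$\sum_i\Big[L_i\mathrm e^{-n2^{-i}/s}+\eta_i\mathrm e^{-n2^{-i}/(4M_i)}+\frac{H_i}{\sqrt{N_i}}\big(H_i^\beta+\mathbf EV(k_i)\big)\mathrm e^{-n/(4N_i)}\Big]. \tag{13}$$

The first terms sum to $O(n^{-a})$. The second term is at most $C2^{-i}n^{-a}$, since $\mathrm e^{-x}\le Cx^{-a}$.

If $p=\infty$, then $\mathbf EV(k_i)\le(2^i/n)^{1/2}$ and $H_i\le N_i^{-1/2}$. The third term is at most
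$$C2^{-i}N_i^{-a}\big(1+\sqrt{N_i/n}\big)\mathrm e^{-n/(4N_i)}\le C2^{-i}n^{-a}.$$
If $p<\infty$, then $\mathbf EV(k_i)\le\mathrm e^{-n2^{-i-1}}$ and $H_i^{1+\beta}\le2^{-i}N_i^{-a}$. The third term is at most $C2^{-i}n^{-a}+L_i\mathrm e^{-n2^{-i-1}}$. In both cases (13) is $O(n^{-a})$, so $s_{3n}^{\rm ave}(\mu)=O(n^{-a})$.

*Step 3: a blind method fails for some realization.* Let $\chi_i$ be a smooth cutoff supported in $B_i$ and equal to $1$ on $B(o_i,L_i/2)$. By Lemma 10(a),
$$f_i:=cL_i^sN_i^{-m}\chi_ig_i\in\mathcal F.$$
This function vanishes at every atom of $\mu$ outside $\operatorname{supp}\nu_i\cup\{w_i\}$. Our assumptions on $a$ give $N_i^mH_i^\beta\to0$, so for large $i$,
$$g_i(w_i)\ge H_i-CN_i^mH_i^{1+\beta}\ge H_i/2.$$

Consider $N_i$ samples labeled by $f_i$ or by $-f_i$, and average over the random construction. The point $w_i$ is sampled with probability at most $1/4$. Together with Lemma 10(b), this shows that the two data laws are at total variation distance at most $1/2$.

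A blind method depends only on these data. Hence, for some sign $\sigma_i$, data labeled by $\sigma_if_i$ lead to $\sigma_i\widehat f_{N_i}(w_i)\le0$ with probability at least $1/4$. With probability at least $1/8$ over the construction, the conditional probability of this mistake is at least $1/8$. On that event,
$$e_{N_i}(\widehat f;\mu)\ge cL_i^sN_i^{-m-1/2}H_i.$$
By the reverse Fatou lemma, some realization satisfies this for infinitely many $i$. The right-hand side is $N_i^{-a+1/2-o(1)}$ if $p=\infty$, and $N_i^{-a/(1+\beta)-5/2-o(1)}$ if $p<\infty$. This proves (3) and (4). □

## IV. Discussion and Applications

For $\gamma\le1$, Lemma 8 and (5) give the optimal rate under an arbitrary measure:

$$\alpha(\mu)=\frac1q+\operatorname{rate}\Big(\mathbf E\big\|\operatorname{dist}(\cdot,X)^{\gamma}\big\|_{\mathrm L^\kappa_\mu}\Big). \tag{14}$$

For example, suppose that $\mu(B(x,r))\asymp r^D$ for $x\in\operatorname{supp}\mu$ and $r\le1$, with $D>0$. By Proposition 5(a), the distance to $X$ is $O((n^{-1}\log n)^{1/D})$ on the support with high probability. It is always at least $cn^{-1/D}$ on a set of measure $1/2$. So every interpolating method has the optimal rate $1/q+\gamma/D$. For $D=d$ this is the exponent $s/d-(1/p-1/2)_+$ of [7].

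Although the additive loss in part 3 of Theorem 1 is unbounded, interpolation keeps a fixed fraction of a large rate. For $\gamma>1$ the class $\mathcal F$ is uniformly Lipschitz, so $r_n\le C\,\mathbf E\|\delta\|_{\mathrm L^2_\mu}\le CD_n^{1/\gamma}$. The first claim of Lemma 8 then gives, for every interpolating method,

$$\alpha(\widehat f;\mu)\ge\frac{\alpha(\mu)-1/q}{\gamma}. \tag{15}$$

If $d\ge2$, $p<\infty$ and $1<\gamma\le2$, any $\beta<\gamma-1$ is allowed in (4). The fraction $1/\gamma$ is then asymptotically the best possible for blind methods. In the plane, for instance, minimum-norm interpolation in $\mathrm W^{2,2}$ is rate optimal under every measure. In $\mathrm W^{3,2}$, every blind method loses asymptotically half of the rate under some measures.

Finally, we justify Remark 4. Suppose that the method also receives $U(n)$ unlabeled sites. In Step 1, apply Lemma 10 with $N=N_i+U(N_i)$. Step 2 is unchanged. So is the total variation bound in Step 3, because $w_i$ is deterministic and seeing it without its label reveals nothing. For $p=\infty$, the bound in Lemma 10(a) does not depend on $N$, so (3) holds for every $U$. For $p<\infty$ and polynomial $U$, only the constant $5/2$ and the threshold on $a$ change.

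## V. Conclusion and Future Work

For the Sobolev balls (1), either every interpolant is rate optimal under every measure, or no blind method is. In dimension at least two, the transition occurs at $s=1+d/p$. Above it, the price of not knowing the measure is half an order of convergence for $p=\infty$, and is unbounded otherwise.

Our results concern polynomial rates and leave logarithmic factors open. They do not cover $p=1$ or fractional $s$. The measures in the lower bounds are purely atomic, and the failure occurs along a sequence of sample sizes. It would be useful to know which regularity conditions on $\mu$, such as doubling, restore the optimality of interpolation when $s>1+d/p$.

## References

[1] C. Bessaga and A. Pełczyński, "On bases and unconditional convergence of series in Banach spaces," *Studia Mathematica*, vol. 17, 1958.

[2] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *Journal of the ACM*, vol. 36, 1989.

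[3] M. Darnstädt, H. U. Simon, and B. Szörényi, "Unlabeled data does provably help," in *Symposium on Theoretical Aspects of Computer Science*, 2013.

[4] R. M. Dudley, S. R. Kulkarni, T. Richardson, and O. Zeitouni, "A metric entropy bound is not sufficient for learnability," *IEEE Transactions on Information Theory*, vol. 40, 1994.

[5] C. Göpfert, S. Ben-David, O. Bousquet, S. Gelly, I. Tolstikhin, and R. Urner, "When can unlabeled data improve the learning rate?" in *Conference on Learning Theory*, 2019.

[6] R. C. James, "Super-reflexive spaces with bases," *Pacific Journal of Mathematics*, vol. 41, 1972.

[7] D. Krieg, E. Novak, and M. Sonnleitner, "Recovery of Sobolev functions restricted to iid sampling," *Mathematics of Computation*, vol. 91, 2022.

[8] D. Krieg and M. Sonnleitner, "Random points are optimal for the approximation of Sobolev functions," *IMA Journal of Numerical Analysis*, vol. 44, 2024.

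[9] D. Krieg and M. Ullrich, "Approximation of functions: Optimal sampling and complexity," arXiv:2602.02066, 2026.

[10] J. Lafferty and L. Wasserman, "Statistical analysis of semi-supervised regression," in *Advances in Neural Information Processing Systems*, 2007.

[11] Y. Meyer, *Wavelets and Operators*. Cambridge University Press, 1992.

[12] E. Novak, *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Springer, 1988.

[13] R. Parhi and B. Adcock, "Upper bounds on averaged sampling numbers for general model classes," in *International Conference on Sampling Theory and Applications*, 2025.

[14] A. Singh, R. Nowak, and X. Zhu, "Unlabeled data: Now it helps, now it doesn't," in *Advances in Neural Information Processing Systems*, 2008.

[15] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.
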